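# Mean Estimation from Single-bit Thresholds: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian samples of known variance are reduced to one bit each by deterministic thresholds, whose empirical distribution converges weakly to a probability measure. We give an elementary proof of the local asymptotic minimax bound for the mean, and of the asymptotic normality of the maximum likelihood estimator with the matching variance. The bound is proved for every nonnegative nondecreasing loss of the absolute error. It needs only Chebyshev's inequality and the monotonicity of an even convex function on the positive half-line, and uses neither a central limit theorem nor the Hájek–Le Cam theorem. For the squared error bound alone, we also adapt a shorter classical argument.

## I. ESTIMATION FROM THRESHOLD MESSAGES

Each of $n$ encoders holds one of the independent samples $X_i\sim\mathcal N(\theta,\sigma^2)$, where $\sigma$ is known. The $i$th encoder compares its sample with a deterministic threshold $t_i$ and sends $M_i=\mathrm{sgn}(t_i-X_i)$. The estimator sees only $M^n=(M_1,\dots,M_n)$. Throughout, the empirical distribution $\lambda_n$ of $t_1,\dots,t_n$ is assumed to converge weakly to a probability measure $\lambda$. With $\phi$ and $\Phi$ the standard normal density and distribution function, put

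$$\eta(x)\triangleq\frac{\phi^2(x)}{\Phi(x)\Phi(-x)},\qquad K(\theta)\triangleq\frac1{\sigma^2}\int\eta\Big(\frac{t-\theta}{\sigma}\Big)\lambda(dt).$$

The main result of [1] identifies $1/K(\theta)$ as the optimal asymptotic variance. It has two parts: a local minimax lower bound under squared error [1, Thm. 2], and its attainment by maximum likelihood (ML) [1, Thm. 5]. Kipnis and Duchi [2, Cor. 8] state the bound for all symmetric quasi-convex losses. They also allow certain log-concave noises, which we do not consider. Both works establish local asymptotic normality and then invoke the Hájek–Le Cam theorem [3, Ch. 8].

Subsection A shows how far the classical information inequality goes. Subsections B and C do not depend on it. They prove both parts of the result, with general losses, from a single estimate on the curvature of the log-likelihood.

In all proofs we apply the map $x\mapsto(x-\theta)/\sigma$, so that $\theta=0$ and $\sigma=1$. The statements are unaffected, up to rescaling the loss and the radius of the local neighborhood. Write $K=K(0)$. When the mean is $h/\sqrt n$, the probability and log-likelihood of a word $m\in\{-1,1\}^n$ are

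$$Q_h(m)=\prod_{i=1}^n\Phi\big(m_i(t_i-h/\sqrt n)\big),\qquad l_m(h)=\log Q_h(m).$$

We write $E_h$ for expectation under $Q_h$, and $T=\sqrt n\,\widehat\theta_n$ for a rescaled estimator. We use the standard tail expansion

$$\Phi(-y)=\phi(y)\big(y^{-1}-y^{-3}+O(y^{-5})\big),\qquad y\to\infty. \tag{1}$$

By (1), the positive continuous function $\eta$ vanishes at infinity. It is therefore bounded and uniformly continuous, and

$$K_n\triangleq\frac1n\sum_{i=1}^n\eta(t_i)\to K\in(0,\infty). \tag{2}$$

### A. Lower Bound from the Information Inequality

Under squared error, the usual elementary substitute for the Hájek–Le Cam theorem is the van Trees inequality [4], [5]; see [6], [7] for recent refinements. An older argument needs neither a smooth prior nor an integration by parts. It treats the Cramér–Rao bound as a differential inequality for the bias, as Hodges and Lehmann did [8], and is known as the Chernoff–Rubin–Stein bound [9], [10]. It carries over to threshold messages as follows, where $\mathbb E_\tau$ denotes expectation when the mean is $\tau$.

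**Proposition 1:** For every $c>0$ and all estimators $\widehat\theta_n=\widehat\theta_n(M^n)$,

$$\liminf_{n\to\infty}\sup_{|\tau-\theta|\le c/\sqrt n}n\,\mathbb E_\tau(\widehat\theta_n-\tau)^2\ \ge\ \big(\sqrt{K(\theta)}+1/c\big)^{-2}.$$

*Proof:* Let $R=\sup_{|h|\le c}E_h(T-h)^2$, and let $e(h)=E_hT$, which is a finite sum. Under $Q_h$ the score $l'_{M^n}(h)$ has mean zero and variance $\frac1n\sum_i\eta(t_i-h/\sqrt n)$. The supremum $I_n$ of this variance over $|h|\le c$ tends to $K$, by (2) and uniform continuity. For $|h|\le c$, the Cauchy–Schwarz inequality gives

$$|e(h)-h|\le\sqrt R,\qquad e'(h)=E_h\big[(T-h)\,l'_{M^n}(h)\big]\le\sqrt{RI_n}.$$

Hence $2c-2\sqrt R\le e(c)-e(-c)\le2c\sqrt{RI_n}$, so $R\ge(\sqrt{I_n}+1/c)^{-2}$. $\square$

Letting $c\to\infty$ gives [1, Thm. 2] exactly. For that statement in isolation we have no shorter proof, and we claim no novelty for the method. However, it relies on the loss being quadratic and says nothing about attainment. The next argument removes both limitations.

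### B. Lower Bound from Convexity

**Theorem 2:** Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing and let $Z\sim\mathcal N(0,1)$. In the Gaussian threshold model above, all estimators $\widehat\theta_n=\widehat\theta_n(M^n)$ satisfy

$$\liminf_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\tau-\theta|\le c/\sqrt n}\mathbb E_\tau L\big(\sqrt n\,|\widehat\theta_n-\tau|\big)\ \ge\ \mathbb E\,L\big(|Z|/\sqrt{K(\theta)}\big).$$

For $L(u)=u^2$ the right side is $1/K(\theta)$.

The idea is that a likelihood whose logarithm bends no faster than that of a Gaussian cannot be more concentrated than that Gaussian around any point. In particular, this holds around the point that the estimator reports. For $\kappa,r>0$ define the truncated Gaussian risk

$$\mu(\kappa,r)\triangleq\frac{\int_0^rL(u)e^{-\kappa u^2/2}\,du}{\int_0^re^{-\kappa u^2/2}\,du}.$$

We use two lemmas, which are proved after the theorem.

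**Lemma 3:** Let $\kappa>0$ and $0<2r<c$. Let $p$ be positive and twice differentiable on $[-c,c]$, with $(\log p)''\ge-\kappa$. Then for every $a\in\mathbb R$,

$$\int_{-c}^{c}L(|a-h|)\,p(h)\,dh\ \ge\ \mu(\kappa,r)\int_{|h|\le c-2r}p(h)\,dh.$$

**Lemma 4:** There are sets $G_n\subset\{-1,1\}^n$ such that, for every fixed $c>0$,

$$\inf_{|h|\le c}Q_h(G_n)\to1\qquad\text{and}\qquad\varepsilon_n\triangleq\sup_{m\in G_n,\ |h|\le c}\big|l_m''(h)+K\big|\to0.$$

*Proof of Theorem 2:* Fix $0<2r<c$. For each $m\in G_n$, apply Lemma 3 with $p(h)=Q_h(m)$, $a=T(m)$ and $\kappa=K+\varepsilon_n$. Summing over these words gives

$$2c\sup_{|h|\le c}E_hL(|T-h|)\ \ge\ \sum_{m\in G_n}\int_{-c}^cL(|T(m)-h|)\,Q_h(m)\,dh\ \ge\ \mu(K+\varepsilon_n,r)\int_{|h|\le c-2r}Q_h(G_n)\,dh.$$

Since $\mu$ is continuous in $\kappa$, Lemma 4 yields

$$\liminf_{n\to\infty}\sup_{|h|\le c}E_hL(|T-h|)\ \ge\ \Big(1-\frac{2r}{c}\Big)\mu(K,r).$$

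Let $c\to\infty$ and then $r\to\infty$. By monotone convergence in its numerator and denominator, $\mu(K,r)\to\mathbb E\,L(|Z|/\sqrt K)$. $\square$

*Proof of Lemma 3:* Write $\mu=\mu(\kappa,r)$, so that $0\le\mu\le L(r)$. If $|a|>c-r$, then $L(|a-h|)\ge L(r)\ge\mu$ whenever $|h|\le c-2r$, and the claim follows.

Otherwise $[a-r,a+r]\subset[-c,c]$, and we may define

$$g(u)=e^{\kappa u^2/2}p(a+u)+e^{\kappa u^2/2}p(a-u),\qquad|u|\le r.$$

Each summand has a convex logarithm, and so is convex. Thus $g$ is convex and even, hence nondecreasing on $[0,r]$.

Let $U,U'$ be independent, with density proportional to $e^{-\kappa u^2/2}$ on $[0,r]$. Then $\mathbb E L(U)=\mu$ and $(L(U)-L(U'))(g(U)-g(U'))\ge0$. Taking expectations gives $\mathbb E[(L(U)-\mu)g(U)]\ge0$, that is,

$$\int_{a-r}^{a+r}\big(L(|a-h|)-\mu\big)\,p(h)\,dh\ \ge\ 0.$$

The integrand is nonnegative where $|a-h|>r$, so the inequality persists when the range is enlarged to $[-c,c]$. This implies the claim. $\square$

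*Proof of Lemma 4:* Put

$$\gamma(x)\triangleq-(\log\Phi)''(x)=\frac{\phi(x)}{\Phi(x)}\Big(\frac{\phi(x)}{\Phi(x)}+x\Big),$$

so that

$$-l_m''(h)=\frac1n\sum_{i=1}^n\gamma\big(m_i(t_i-h/\sqrt n)\big). \tag{3}$$

The function $\gamma$ is positive, because $\phi(x)+x\Phi(x)=\int_{-\infty}^x\Phi(y)\,dy$. It tends to $0$ at $+\infty$ and, by (1), to $1$ at $-\infty$. Hence it is uniformly continuous and bounded by a constant $B$. Define

$$J(m)=\frac1n\sum_{i=1}^n\gamma(m_it_i),\qquad G_n=\big\{m:\ |J(m)-K_n|\le n^{-1/4}\big\}.$$

By (3) and uniform continuity, $l_m''(h)+J(m)\to0$ uniformly in $m$ and $|h|\le c$. Together with (2), this gives $\varepsilon_n\to0$.

The formula for $\gamma$ shows that $\Phi(t)\gamma(t)+\Phi(-t)\gamma(-t)=\eta(t)$, so $E_0J=K_n$. For $|h|\le c$, passing from $Q_0$ to $Q_h$ changes the probability of each event $\{M_i=1\}$ by at most $c/\sqrt n$. Hence $|E_hJ-K_n|\le Bc/\sqrt n$. By independence, the variance of $J$ under $Q_h$ is at most $B^2/n$. Chebyshev's inequality now gives

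$$1-Q_h(G_n)\ \le\ \sqrt n\,E_h(J-K_n)^2\ \le\ \frac{B^2(1+c^2)}{\sqrt n}.\qquad\square$$

The proof in [1] combines a quadratic expansion of the likelihood ratio, Lyapunov's central limit theorem, a strong law of large numbers and the Hájek–Le Cam theorem. The standard proof of the last of these rests in turn on limit experiments and Anderson's lemma [3]. Only the law of large numbers survives here: Lemma 4 is a weak-law counterpart of [1, Lemma 4]. Lemma 3 replaces the rest. General losses can also be approached through the Chazan–Zakai–Ziv bound [11] or Klaassen's spread inequality [12]. To reach the Gaussian constant, those routes need the limit law of a likelihood ratio or of the score, whereas the proof above uses no convergence in distribution.

Averaging the risk over a long flat window is a classical device [13, Sec. II.12]. Lemma 3 is an elementary one-dimensional relative, in the reverse direction, of the Gaussian comparison inequalities of Brascamp and Lieb [14, Thm. 5.1] and Hargé [15]. We are not aware of an earlier use of this convexity argument for the local minimax bound.

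### C. Attainment by Maximum Likelihood

By (3), $l_m$ is strictly concave. If $m$ contains both signs, then $l_m(h)\to-\infty$ as $|h|\to\infty$, so the ML estimate $\theta_n$ exists and is unique. If all bits equal $1$, the likelihood is strictly decreasing and we set $\theta_n=-\infty$. If all equal $-1$, we set $\theta_n=+\infty$.

Lemma 4 also determines the limit law of $\theta_n$. We borrow two ideas. One is Le Cam's observation that a quadratic log-likelihood with nonrandom curvature forces a normal score [16, Ch. 6]. The other is Huber's inversion of a monotone estimating equation [17]. The only result we quote is Curtiss's continuity theorem [18]: if the moment generating functions of a sequence of laws converge at every real point to the finite moment generating function of a law, then the sequence converges weakly to that law.

**Theorem 5:** In the Gaussian threshold model above, with true mean $\theta$, the estimate $\theta_n$ is finite with probability tending to one, and

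$$\sqrt n(\theta_n-\theta)\xrightarrow{D}\mathcal N\big(0,1/K(\theta)\big).$$

*Proof:* Let $S_n(m)=l_m'(0)$ and fix $h\in\mathbb R$. Integrating the estimate of Lemma 4 once and twice gives, uniformly in $m\in G_n$,

$$l_m'(h)=S_n(m)-Kh+o(1),\qquad Q_h(m)=Q_0(m)\,e^{hS_n(m)-Kh^2/2+o(1)}. \tag{4}$$

Summing the second relation over $G_n$, we get

$$E_0\big[e^{hS_n}\mid G_n\big]=e^{Kh^2/2+o(1)}\,\frac{Q_h(G_n)}{Q_0(G_n)}\ \to\ e^{Kh^2/2}.$$

This holds for every $h$, and $G_n$ does not depend on $h$. So under $Q_0$, $S_n\xrightarrow{D}\mathcal N(0,K)$ conditionally on $G_n$. The same holds unconditionally, since $Q_0(G_n)\to1$.

As $l_m'$ is strictly decreasing, $\sqrt n\,\theta_n\le h$ holds exactly when $l'_{M^n}(h)\le0$. This includes the two words with an infinite estimate. The first relation in (4) therefore gives

$$Q_0\big(\sqrt n\,\theta_n\le h\big)=Q_0\big(l'_{M^n}(h)\le0\big)\ \to\ \Phi\big(h\sqrt K\big).$$

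The limit is the distribution function of $\mathcal N(0,1/K)$. Letting $h\to\pm\infty$ shows that the probability of an infinite estimate tends to zero. $\square$

In particular, the values assigned to $\theta_n$ on the two constant words do not affect the limit. The proof needs no Lyapunov condition, no third derivative of the likelihood and no preliminary proof of consistency.
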